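# A Two-Thirds Law for Robust Counterfactual Market Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust multi-agent counterfactual prediction (RMAC) evaluates proposed rules by their worst and best $\epsilon$-equilibria, over all type distributions that could have generated the logged data. For familiar auctions these bounds can be of order $\sqrt\epsilon$ apart. We ask how much of this uncertainty is unavoidable when the analyst may choose the rules, and we find that the right exponent is $2/3$.

Take any Bayesian incentive compatible mechanism for two or more bidders whose multi-dimensional types are independent and have positive Lipschitz densities. We construct a finite game with bounded payments in which *every* $\epsilon$-equilibrium reproduces the mechanism's revenue and welfare to within $O(\epsilon^{2/3}\log(1/\epsilon))$. An error $\kappa$ in the prior, in Prokhorov distance, adds only $O(\kappa)$. In every dimension there are instances where no finite game can guarantee a revenue loss of $o(\epsilon^{2/3})$. The upper bound remains attainable when the prior must be learned from the logged actions of $\epsilon$-rational bidders.

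## 1 Introduction

A market designer makes counterfactual predictions in order to choose between rules. If participants only approximately optimize, each candidate rule has a range of possible outcomes, and a cautious designer cares about the bottom of that range.

Peysakhovich, Kroer and Lerer [2019] formalize this range as the RMAC bounds. They allow each type a regret of $\epsilon$, both in the logged game and in the counterfactual one. Their auction bounds are wide, and they give a heuristic explanation: shading a bid by $\Delta$ costs the bidder about $\Delta^2$ and the seller about $\Delta$. They also observe that two truthful mechanisms can differ greatly in robustness, and they leave the combination of RMAC with optimal mechanism design for future work.

This raises the question of whether the square root belongs to the auctions they studied or to the design problem itself. We show that, for smooth priors, it can be avoided, and we determine the best exponent.

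Our main result, Theorem 1, turns any incentive compatible mechanism into a game whose RMAC intervals for revenue and welfare lie within $O(\epsilon^{2/3}\log(1/\epsilon))$ of the intended values. It uses no structural knowledge of the mechanism, so it applies to optimal multi-item auctions. Theorem 2 shows that the exponent cannot be improved, even with indirect rules and arbitrarily large side payments. Theorem 3 gives the guarantee for the whole procedure, from logged actions to new rules.

The exponent is easy to guess in one dimension. Suppose bids are restricted to a grid of spacing $h$. Then only types within about $\epsilon/h$ of a threshold can choose the wrong bid, while the grid itself costs about $h^2$. The two errors balance at $h=\epsilon^{1/3}$.

Two obstacles separate this guess from a theorem. In several dimensions, bidders re-sort themselves when a menu is coarsened, and their new choices need not be jointly feasible. Also, one bidder's mistakes change the other bidders' incentives, so errors can feed back and distant equilibria can appear. We address the first obstacle with a convex-order inequality and the second with bounded bets between bidders.

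### 1.1 Related Work

That second-order mistakes can have first-order effects is familiar from Akerlof and Yellen [1985] and Chetty [2012]. Agrawal [2026] proves a sharp square-root revenue loss for approximate correlated equilibria of first-price auctions with fixed values.

The standard general tool for handling incentive errors is a discounting argument attributed to Nisan [Balcan et al., 2005; see also Madarász and Prat, 2017]. For one buyer it limits the loss to $O(\sqrt\epsilon)$. Its multi-bidder versions [Daskalakis and Weinberg, 2012; Cai et al., 2021] make approximately truthful mechanisms exactly truthful at a cost of $O(\sqrt\epsilon)$, and concern the truthful equilibrium only. The corresponding bounds for errors in a multi-dimensional prior are of square-root order or weaker [Brustle et al., 2020; Hart and Nisan, 2025], although Brustle et al. obtain a linear bound for one item. These results need no smoothness. We assume a smooth model prior, and in return get better exponents and control of all $\epsilon$-equilibria.

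The closest appearance of our exponent is in Balseiro, Besbes and Castro [2021]. They study one buyer with a scalar value whose mistakes *favor* the seller. When the revenue curve is locally quadratic, the seller gains about $\epsilon^{2/3}$. We study adverse mistakes by several interacting bidders with multi-dimensional types.

Several ingredients of our construction have precedents. The quadratic cost of coarsening under exact rationality appears in Wilson [1989], in Blumrosen et al. [2007] and, for multi-item auctions, in arXiv:2612.20462. Preserving the distribution of the reports fed to a mechanism is the idea behind surrogate sampling [Hartline et al., 2011; Bei and Huang, 2011] and quota mechanisms [Jackson and Sonnenschein, 2007]. Ollár and Penta [2017] use transfers based on distributional knowledge to remove unwanted equilibria. Our random price perturbation follows the exponential shifts of Miller et al. [2013]. Designing a mechanism for the sake of later inference is due to Chawla et al. [2014].

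## 2 Bayesian Games with Transfers

There are $n\ge2$ players. Player $i$ has a type $\theta_i\in\Theta=[0,1]^d$, drawn independently from $F_i$. From an allocation $x_i\in[0,1]^d$ and a payment $p_i$ she gets utility $\theta_i\cdot x_i-p_i$. The profile of allocations must lie in a feasible set $X$. Revenue is $\mathbb E\sum_i p_i$ and welfare is $\mathbb E\sum_i\theta_i\cdot x_i$.

**Definition 1.** A *game* gives each player a finite action set, and assigns to each action profile a point of $X$ and a vector of payments. Each player has an exit action that gives her zero allocation and zero payment.

**Definition 2.** A strategy profile is an *$\epsilon$-Bayesian Nash equilibrium* ($\epsilon$-BNE) if, for every player and almost every type, each action she uses has expected utility within $\epsilon$ of her best action.

As in RMAC, the tolerance applies to each type separately. Strategies may be mixed, asymmetric and non-monotone.

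We use one standard existence result. Suppose each type maximizes, over finitely many actions, a score that is measurable in the type and continuous in the players' action distributions. Then some strategy profile generates the action distributions to which it responds, and it can be taken pure when types are atomless [Schmeidler, 1973]. In particular, every game has an exact BNE.

A *target mechanism* $M$ for $F=(F_1,\dots,F_n)$ is a Bayesian incentive compatible direct mechanism, with allocation rule $x^M:\Theta^n\to X$, whose interim utilities satisfy $U_i(0)=0$. Each $U_i$ is convex, and $\nabla U_i\in[0,1]^d$ equals the interim allocation almost everywhere. Hence $0\le U_i\le d$, and

$$\mathrm{Wel}(M)=\sum_i\int\theta\cdot\nabla U_i\,dF_i,\qquad \mathrm{Rev}(M)=\mathrm{Wel}(M)-\sum_i\int U_i\,dF_i .$$

Let $\mathrm{OPT}(F)=\sup_M \mathrm{Rev}(M)$. By the revelation principle, no exact BNE of any game earns more.

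## 3 RMAC Bounds as a Design Objective

**Definition 3.** Let $\mathcal I$ be a set of priors. The *$\epsilon$-RMAC bounds* for revenue in a game $\mathcal G'$ are the infimum and supremum of revenue over all $F\in\mathcal I$ and all $\epsilon$-BNE of $\mathcal G'$ under $F$. Bounds for welfare are defined in the same way.

When $\mathcal I$ consists of the priors that rationalize the logged actions as an $\epsilon$-BNE, these are the bounds of Peysakhovich et al., stated for distributions and without imposing symmetry.

For example, take two uniform bidders in a second-price auction with reserve $1/2$, which is optimal under exact rationality. Let $s=\sqrt{\epsilon/2}$, and let each type $v\ge1/2$ bid $\max(1/2,v-s)$. She loses at most $s$, with probability at most $2s$, so this is an $\epsilon$-BNE. Revenue falls by at least $s(1/2-s)^2$, even though the prior is known.

**Question 1.** How close to $\mathrm{OPT}$ can the pessimistic RMAC bound be brought by choosing the rules?

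We answer this under two assumptions.

**Assumption 1 (Feasibility).** $X$ is compact and convex, has nonempty interior, and is closed under replacing any $x_i$ by $0$.

**Assumption 2 (Smooth model).** The analyst's model of each $F_i$ belongs to the class $\mathcal F$ of distributions on $\Theta$ whose density is $L$-Lipschitz and at least $1/L$.

Assumption 1 covers lotteries over the outcomes of additive, unit-demand, position and combinatorial auctions. Coordinates of one player's type may be correlated. We fix $x^\circ$ and $r_0>0$ such that $x^\circ+(e_1,\dots,e_n)\in X$ whenever all $|e_i|\le r_0$.

Unless stated otherwise, $C$ and $O(\cdot)$ denote constants depending only on $n,d,X,L$. For $0<\epsilon\le1/4$, put

$$\sigma=\epsilon^{2/3},\qquad \tau=\begin{cases}\epsilon^{2/3}&\text{if } d=1,\\ \epsilon^{2/3}\log(1/\epsilon)&\text{if } d\ge2.\end{cases}$$

A prior $\hat F$ is *$\kappa$-close* to $F$ if, for each $i$, there is a coupling of $\hat\theta\sim\hat F_i$ and $\theta\sim F_i$ with $\Pr(|\hat\theta-\theta|>\kappa)\le\kappa$. This says that the Prokhorov distances are at most $\kappa$.

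## 4 A Game with Narrow RMAC Bounds

**Theorem 1.** *Let $F\in\mathcal F^n$, let $M$ be a target mechanism for $F$, and let $0<\epsilon\le1/4$ and $\kappa\ge0$. There is a game $\mathcal G'$, with payments bounded by $C$, such that under every prior $\hat F$ that is $\kappa$-close to $F$, every $\epsilon$-BNE satisfies*

$$|\mathrm{Rev}-\mathrm{Rev}(M)|+|\mathrm{Wel}-\mathrm{Wel}(M)|\le C(\tau+\kappa).$$

The true prior $\hat F$ need not have a density. Applying the theorem to an exact BNE and letting $\epsilon\to0$ gives a consequence for classical mechanism design.

**Corollary 1.** *If $F\in\mathcal F^n$ and $\hat F$ is $\kappa$-close to $F$, then $\mathrm{OPT}(\hat F)\ge\mathrm{OPT}(F)-C\kappa$.*

Linear dependence on $\kappa$ is best possible, because scaling all types by $1-\kappa/\sqrt d$ scales $\mathrm{OPT}$ by the same factor.

We now describe the game. All proofs are in the Appendix.

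### 4.1 Coarse Menus

A finite menu corresponds to affine utility functions $\ell_1,\dots,\ell_K$ of the type. Their slopes $y_k$ are the promised allocations. Call a type *$t$-ambiguous* if at least two of these functions are within $t$ of the maximum there. Write $H=\sqrt d+1$.

**Lemma 1.** *Let $F\in\mathcal F$, and let $U$ be a Lipschitz convex function on $\Theta$ with gradient in $[0,1]^d$. Let $t>0$ and let $\epsilon$ be sufficiently small. There are affine functions $\ell_1,\dots,\ell_K$ with slopes $|y_k|\le H$, disjoint cells $B_k\subset\Theta$ of positive measure, and distributions $Q_k$ on $\Theta$ with the following properties. The constants do not depend on $t$.*

1. *$\sum_kF(B_k)\ge1-C\epsilon$. On $B_k$ we have $\ell_k=\max_l\ell_l$ and $|\ell_k-U|\le3\sigma$.*
2. *$\big|\sum_k\int_{B_k}\theta\cdot y_k\,dF-\int\theta\cdot\nabla U\,dF\big|\le C\sigma$.*
3. *$\sum_kF(B_k)Q_k\le F$ as measures, and $e_k:=y_k-\int\nabla U\,dQ_k$ satisfies $|e_k|\le C_0\tau$ for a constant $C_0$.*
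4. *The $t$-ambiguous types in $\bigcup_kB_k$ have probability at most $Ct\tau^2/\epsilon^2$.*

Part 3 is what preserves feasibility. It says that the allocation $y_k$ can be delivered, up to a small correction, by entering a surrogate type drawn from $Q_k$ into the original mechanism. Together the surrogates have almost the distribution $F$ that the mechanism expects.

### 4.2 The Monitoring Game

Put $\rho=\tau+\kappa$ and $\gamma=C_0\tau/r_0$. We may assume that $\rho$ is below a small constant, since otherwise the game with only exit actions proves Theorem 1. In particular $\gamma\le1/2$.

Apply Lemma 1 to each $(F_i,U_i)$, with $t$ a constant multiple of $\epsilon$ fixed in the proof. Suppressing the index $i$, define

$$\nu_k=\frac{F(B_k)}{\sum_lF(B_l)},\qquad u_k(\theta)=(1-\gamma)\ell_k(\theta)+\gamma\,x_i^\circ\cdot\theta+(5+H)\rho .$$

Write $u_k(\theta)=\theta\cdot\bar y_k-p_k$. Then $|\bar y_k|\le H$, and evaluating on $B_k$ gives $|p_k|\le P:=d+1+H\sqrt d$. Let $D=2(d+P+1)$.

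The *tentative allocation* at a bid profile $(k_1,\dots,k_n)$ is

$$(1-\gamma)\Big(\int x^M\,d(Q_{1,k_1}\otimes\cdots\otimes Q_{n,k_n})+(e_{1,k_1},\dots,e_{n,k_n})\Big)+\gamma x^\circ. \tag{1}$$

It lies in $X$ by convexity, because $(1-\gamma)|e_{i,k}|/\gamma\le r_0$.

> **The monitoring game.** Players are indexed modulo $n$ and move simultaneously.
>
> 1. Each player exits or enters. An entrant receives $2\epsilon$. An absent player's bid is recorded as $1$.
> 2. An entrant $i$ names a bid $k_i$, says *buy* or *pass*, and flags a set $S_i$ of possible bids of player $i-1$.
> 3. A buyer receives her component of (1) and pays $p_{i,k_i}$. A player who passes receives no allocation and pays no price, but her bid is still used in (1).
> 4. If $i$ and $i+1$ both enter, then $i$ pays $i+1$ the amount $D\big(\mathbf 1[k_i\in S_{i+1}]-\nu_i(S_{i+1})\big)$.

The bets force each bid distribution to be within $O(\epsilon)$ of $\nu_i$. Each player therefore faces an almost fixed menu, which stops errors from feeding back. The bets also act as surcharges on individual bids. The main step of the proof shows that these surcharges cause only an $O(\rho)$ fraction of types to pass.

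## 5 A Lower Bound for All Games

Consider one unit of a good that can be supplied in any of $d$ versions, so that $X=\{x\ge0:\sum_{i,j}x_{ij}\le1\}$. For $d=1$ this is the ordinary single-item auction.

Let types be identically distributed, with a density in $\mathcal F$ that depends only on $s=\|\theta\|_\infty$. Let $\Phi$ be the distribution function of $s$. Suppose that the virtual value $\varphi(s)=s-(1-\Phi(s))/\Phi'(s)$ increases at rate at least $1/L$. The uniform prior qualifies in every dimension.

**Theorem 2.** *For each such instance, with any $n\ge2$ and $d\ge1$, there are $c,\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, every game has a pure $\epsilon$-BNE with revenue at most $\mathrm{OPT}(F)-c\,\epsilon^{2/3}$.*

The constants do not depend on the game, its number of actions or the size of its payments. On these instances the smallest achievable loss is therefore $\Theta(\epsilon^{2/3})$ for $d=1$, and is determined up to one logarithm for $d\ge2$.

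## 6 From Logged Data to New Rules

Now suppose the analyst knows only that the true prior lies in $\mathcal F^n$. She first runs a logging game $\mathcal G$ and observes a dataset $\mathcal D$ of $m$ independent plays of some $\epsilon$-BNE.

Let $\mathcal I(\mathcal D)$ be the set of priors in $\mathcal F^n$ under which $\mathcal G$ has an $\epsilon$-BNE whose action distributions are each within $\epsilon$, in $\ell_1$, of the empirical ones.

**Theorem 3.** *For sufficiently small $\epsilon$ there is a logging game $\mathcal G$, independent of the prior, with the following properties.*

1. *Any two priors in $\mathcal I(\mathcal D)$ are $C\epsilon^{2/3}$-close.*
2. *If $m\ge C\epsilon^{-2}(\epsilon^{-d/3}+\log(1/\zeta))$, the true prior $F$ belongs to $\mathcal I(\mathcal D)$ with probability at least $1-\zeta$.*
3. *From $\mathcal D$ one can choose a game $\mathcal G'$ such that, whenever $F\in\mathcal I(\mathcal D)$, both $\epsilon$-RMAC revenue bounds of $\mathcal G'$ over $\mathcal I(\mathcal D)$ are within $C\tau$ of $\mathrm{OPT}(F)$.*

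By Theorem 2, an analyst who was told the prior could not guarantee a better exponent.

## 7 Conclusion

For smooth priors, square-root sensitivity can be designed away. The unavoidable worst-case cost of approximate rationality has exponent $2/3$ in every dimension. This remains true when the data also come from approximately rational players.

The results have limits. Our constants depend on the number of players and the dimension, and we make no claim of computational efficiency. The games are tuned to a known upper bound on $\epsilon$, and participation is voluntary at the interim stage. The upper bounds use the type-by-type tolerance of RMAC and do not cover regret that is small only on average. We do not know whether the logarithm is needed when $d\ge2$.

## 8 Appendix

We use two theorems of Strassen [1965] about compactly supported distributions $\mu,\mu'$ on $\mathbb R^d$.

- **(S1)** If $\int\psi\,d\mu\le\int\psi\,d\mu'$ for all convex $\psi$, there is a coupling $(Y,Y')$ with $\mathbb E[Y'\mid Y]=Y$.
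- **(S2)** If $\mu(A)\le\mu'(A^\kappa)+\kappa$ for all closed $A$, where $A^\kappa$ is the closed $\kappa$-neighborhood, there is a coupling with $\Pr(|Y-Y'|>\kappa)\le\kappa$.

### 8.1 Constructing Coarse Menus

**Proof of Lemma 1.** Let $f$ be the density of $F$. Steps 1–3 treat $d\ge2$, and Step 4 treats $d=1$.

*Step 1: a random menu.* Let $b(\theta)$ be the distance from $\theta$ to $\partial\Theta$. It is concave, 1-Lipschitz and at most $1/2$. Put $\lambda=\log(1/\epsilon)$ and

$$\beta(r)=\int_0^r\log\frac1{s+\epsilon}\,ds,\qquad U^+=U-\sigma\,\beta\circ b,\qquad U^-=U^+-3\sigma b.$$

On $[0,1/2]$ the function $\beta$ is increasing, concave, $\lambda$-Lipschitz and at most $1$. So $U^+$ and $U^-$ are convex, equal $U$ on $\partial\Theta$, and lie within $3\sigma$ of $U$. For small $\epsilon$ they are $H$-Lipschitz.

Let $\Theta_\epsilon=\{b\ge\epsilon\}$. Choose a net $Z\subset\Theta_\epsilon$ with covering radius $\sigma\epsilon/(2H)$ and with $N:=\log(2|Z|)\le C\lambda$. For $z\in Z$, take a subgradient $v_z$ of $U$ and a supergradient $g_z$ of $b$ at $z$, and define

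$$T_z(\theta)=U^+(z)+\big(v_z-\sigma\beta'(b(z))g_z\big)\cdot(\theta-z).$$

Its slope has norm at most $H$. Write $r=b(z)$ and $R=b(\theta)$. Since $g_z\cdot(\theta-z)\ge R-r$,

$$U^+(\theta)-T_z(\theta)\ge\sigma\big[\beta(r)+\beta'(r)(R-r)-\beta(R)\big]=\sigma\int_r^R\log\frac{s+\epsilon}{r+\epsilon}\,ds\ge0 .$$

Put $A=4e^9$. If $R\ge Ar$, the integrand is at least $9$ on $[R/2,R]$, because $r\ge\epsilon$. Thus

$$b(z)\le b(\theta)/A\quad\Longrightarrow\quad U^+(\theta)-T_z(\theta)>4\sigma b(\theta). \tag{2}$$

Let $E_z$ be independent exponential variables of mean one, and set

$$\ell_z=T_z-\sigma b(z)(1-E_z/N).$$

The event $\mathcal E$ that all $E_z\le N$ has probability at least $1/2$. On this event $\ell_z\le T_z\le U^+$ throughout $\Theta$.

For $\theta\in\Theta_\epsilon$, the nearest net point $z$ satisfies $T_z(\theta)\ge U^+(\theta)-\sigma\epsilon$ and $b(z)\le2b(\theta)$. Hence

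$$\max_z\ell_z\ge U^-\quad\text{on }\Theta_\epsilon. \tag{3}$$

*Step 2: few types are ambiguous.* Fix $\theta\in\Theta_\epsilon$, let $R=b(\theta)$, and suppose $t\le\sigma R$. On $\mathcal E$, (3) shows that every $\ell_z$ within $t$ of the maximum at $\theta$ has $U^+(\theta)-T_z(\theta)\le4\sigma R$. By (2), every such $z$ lies in the deterministic set $Z_\theta=\{z:b(z)>R/A\}$.

For $z\in Z_\theta$, the value $\ell_z(\theta)$ is a constant plus an exponential variable of rate at most $AN/(\sigma R)$. Condition on all the other variables. By memorylessness, the probability that $z$ leads within $Z_\theta$ by at most $t$ is at most $ANt/(\sigma R)$ times the probability that it leads. Summing over $z$ gives

$$\Pr(\mathcal E\text{ holds and }\theta\text{ is }t\text{-ambiguous})\le\frac{ANt}{\sigma b(\theta)}.$$

This bound is trivially true when $t>\sigma R$.

Since $F(b\le r)\le Cr$, we have $\int_{\Theta_\epsilon}dF/b\le C\lambda$. So for some outcome in $\mathcal E$, the ambiguous types in $\Theta_\epsilon$ have mass at most $Ct\lambda^2/\sigma=Ct\tau^2/\epsilon^2$. Fix that outcome.

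Assign each point of $\Theta_\epsilon$ to its first maximizer, and discard the functions whose cells are null. Call the remaining functions and cells $\ell_k$ and $B_k$. Parts 1 and 4 follow.

*Step 3: feasibility.* Let $V=\max(U^-,\max_k\ell_k)$ and $w=V-U^-$. The rest of the proof uses only the following facts:

- $V$ is convex and $H$-Lipschitz, and $V=\ell_k$ on $B_k$.
- $|V-U|\le3\sigma$, and $V=U$ on $\partial\Theta$.
- $w$ is Lipschitz, $0\le w\le3\sigma$, and $w=0$ on $\partial\Theta$.
- $|\nabla U^--\nabla U|\le C\tau$ almost everywhere.

Integration by parts gives

$$\int\theta\cdot\nabla(V-U)\,f=-\int(V-U)\operatorname{div}(\theta f)=O(\sigma).$$

Since $\nabla V=y_k$ almost everywhere on $B_k$, this proves part 2.

For part 3, define

$$G=\nabla V-\frac{\nabla(fw)}f=\nabla U^--w\frac{\nabla f}f .$$

Then $|G-\nabla U|\le C_0\tau$ almost everywhere. We claim that

$$\int\psi(\nabla V)\,dF\le\int\psi(G)\,dF\quad\text{for every convex }\psi. \tag{4}$$

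By approximation it suffices to treat smooth $\psi$. Extend $V$ to a Lipschitz convex function on $\mathbb R^d$, and let $V_\eta$ be its mollification. The function $fw$ is nonnegative and vanishes on $\partial\Theta$, so

$$\int_\Theta\nabla\psi(\nabla V_\eta)\cdot\nabla(fw)=-\int_\Theta fw\,\operatorname{tr}\big(\nabla^2\psi(\nabla V_\eta)\,\nabla^2V_\eta\big)\le0 .$$

The sign holds because both Hessians are positive semidefinite. By dominated convergence the inequality persists with $V$ in place of $V_\eta$. Integrating

$$\psi(G)\ge\psi(\nabla V)-\nabla\psi(\nabla V)\cdot\nabla(fw)/f$$

against $f$ now gives (4).

By (S1) and disintegration, there is a pair $(Y,\theta')$ such that $Y$ has the law of $\nabla V$ under $F$, $\theta'\sim F$, and $\mathbb E[G(\theta')\mid Y]=Y$. Let $Q_k$ be the law of $\theta'$ given $Y=y_k$. This event has probability at least $\sum_{l:y_l=y_k}F(B_l)>0$. Therefore $\sum_kF(B_k)Q_k\le F$ and $\int G\,dQ_k=y_k$, which proves part 3.

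*Step 4: one dimension.* Take $U^-=U$. Choose knots $0=s_0<\dots<s_K=1$ greedily, with $s_k$ as large as possible subject to the chord $\ell_k$ of $U$ over $[s_{k-1},s_k]$ exceeding $U$ there by at most $\sigma$. These intervals are the cells.

On each interval but the last, the maximal excess equals $\sigma$. Such an interval has length at least $\sigma$, so $K$ is finite. The slope of $U$ from the point of maximal excess to $s_k$ is at least $y_k+\sigma/(s_k-s_{k-1})$. By convexity,

$$y_{k+1}-y_k\ge\frac{\sigma}{s_k-s_{k-1}}.$$

On any cell the second-best function belongs to a neighboring cell. So each $t$-ambiguous type lies within $t/(y_{k+1}-y_k)$ of some interior knot $s_k$. These neighborhoods have total length at most $2t/\sigma=2t\tau^2/\epsilon^2$. This gives parts 1 and 4, and Step 3 applies unchanged. ∎

### 8.2 Proofs of Theorems

**Proof of Theorem 1.** Fix an $\epsilon$-BNE of the monitoring game under $\hat F$. Consider player $i$. Let $\alpha_k$ be the probability that player $i+1$ enters and flags bid $k$, and put

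$$\delta_k=D\big(\alpha_k-\min_l\alpha_l\big)\in[0,D].$$

*Step 1: everyone enters.* Suppose $i$ enters, passes, flags nothing and names a bid minimizing $\alpha_k$. Her expected payment on the bets is $D(\min_k\alpha_k-\sum_k\nu_k\alpha_k)\le0$. She gets at least $2\epsilon$, so exit is never $\epsilon$-optimal.

An entrant's expected payoff is a term depending on her bid and purchase decision plus a term depending on her flags. Each of these two choices must therefore be $\epsilon$-optimal on its own.

*Step 2: bids have the intended distribution.* Let $q$ be the distribution of $i$'s bid, and let $T=\sum_k(q_k-\nu_k)_+$. Buying is worth at most $d+P$. Comparison with passing at a least-flagged bid shows that every bid in use has $\delta_k\le d+P+\epsilon\le D/2$.

Player $i+1$ could earn $DT$ from her bet on $i$ by flagging $\{k:q_k>\nu_k\}$. On average she earns

$$D\sum_k\alpha_k(q_k-\nu_k)=\sum_k\delta_k(q_k-\nu_k)\le DT/2 .$$

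Hence $T\le2\epsilon/D$.

This holds for every player. By parts 1 and 3 of Lemma 1, each surrogate distribution $\sum_kq_{j,k}Q_{j,k}$ is within $O(\epsilon)$ of $F_j$ in total variation. Bids are independent across players, and $Q_{i,k}$ is absolutely continuous. So by (1), player $i$'s expected tentative allocation from any bid $k$ is

$$(1-\gamma)\Big(\int\nabla U_i\,dQ_k+e_k\Big)+\gamma x_i^\circ+O(\epsilon)=\bar y_k+O(\epsilon).$$

It follows that the choice of type $\hat\theta$ is $\epsilon'$-optimal for the payoffs

$$u_k(\hat\theta)-\delta_k\quad\text{for }(k,\text{buy}),\qquad -\delta_k\quad\text{for }(k,\text{pass}). \tag{5}$$

Here $\epsilon'=C_1\epsilon$, and $C_1$ does not depend on the parameter $t$ of Lemma 1. We fix $t=4\epsilon'$. The ambiguous types then have mass $O(\tau^2/\epsilon)$. As $\epsilon$ is small, $\epsilon'\le\rho/2$.

*Step 3: few types pass.* Couple $\hat\theta\sim\hat F_i$ with $\theta\sim F_i$ as in the definition of closeness. Let $\hat k$ be the bid made by $\hat\theta$. Let $k^*$ be the index of the cell containing $\theta$, with $k^*=1$ if there is none. The laws of $\hat k$ and $k^*$ are both within $O(\epsilon)$ of $\nu$. So

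$$\Xi=\min(\delta_{k^*},\rho)-\min(\delta_{\hat k},\rho)\quad\text{satisfies}\quad\mathbb E\,\Xi\le C\rho\epsilon. \tag{6}$$

Let $\mathcal A$ be the event that $|\hat\theta-\theta|\le\kappa$ and $\theta$ lies in a cell. Its complement has probability $O(\rho)$, and $\Xi\ge-\rho$ always. We bound $\Xi$ from below on $\mathcal A$.

Suppose first that the player passes. We have

$$u_{k^*}(\hat\theta)\ge(5+H)\rho-3\sigma-H\kappa\ge2\rho .$$

By (5), $\delta_{k^*}\ge2\rho-\epsilon'\ge\rho$ and $\delta_{\hat k}\le\epsilon'\le\rho/2$. Hence $\Xi\ge\rho/2$.

Suppose next that she buys. If $\hat k=k^*$ then $\Xi=0$. Otherwise let $\Delta=u_{\hat k}-u_{k^*}$. Since $\Delta$ is affine, (5) gives

$$\delta_{\hat k}-\delta_{k^*}\le\epsilon'+\Delta(\hat\theta)=\epsilon'+\tfrac12\Delta(\theta)+\tfrac12\Delta(2\hat\theta-\theta). \tag{7}$$

Here $\Delta(\theta)\le0$. If $\theta$ is not ambiguous, then $\Delta(\theta)\le-(1-\gamma)t\le-2\epsilon'$.

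To bound the last term of (7), let $W=\max_ku_k$ on $\mathbb R^d$. Let $h_j$ be the $j$th coordinate vector scaled to length $2\kappa\sqrt d$, and set

$$\Gamma(\theta)=\sum_{j=1}^d\big[W(\theta+h_j)+W(\theta-h_j)-2W(\theta)\big].$$

The function $h\mapsto W(\theta+h)-u_{k^*}(\theta+h)$ is convex and nonnegative, and its values at the points $\pm h_j$ sum to $\Gamma(\theta)$. The vector $2(\hat\theta-\theta)$ lies in the convex hull of those points. Therefore $\Delta(2\hat\theta-\theta)\le\Gamma(\theta)$, and for a buyer

$$\Xi\ge-(\delta_{\hat k}-\delta_{k^*})_+\ge-\epsilon'\,\mathbf 1[\theta\text{ ambiguous}]-\tfrac12\Gamma(\theta).$$

For a convex $H$-Lipschitz function $g$ on the line,

$$\int_{\mathbb R}\big[g(s+a)+g(s-a)-2g(s)\big]\,ds=a^2\big(g'(\infty)-g'(-\infty)\big)\le2Ha^2 .$$

The density of $\theta$ is bounded, so Fubini's theorem gives $\mathbb E\,\Gamma(\theta)\le C\kappa^2$. Combining these estimates with (6),

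$$\tfrac\rho2\Pr(\text{pass},\mathcal A)\le C\big(\rho\epsilon+\rho^2+\tau^2+\kappa^2\big).$$

Thus $\Pr(\text{pass})\le C\rho$.

*Step 4: revenue and welfare.* The bets are transfers between players and do not affect revenue. Prices are bounded, so

$$\mathbb E[p_{\hat k};\text{buy}]=\mathbb E\,p_{k^*}+O(\rho).$$

On $B_k$ we have $p_k=(1-\gamma)(\theta\cdot y_k-\ell_k(\theta))-(5+H)\rho$. Parts 1 and 2 of Lemma 1 then give

$$\mathbb E[p_{\hat k};\text{buy}]=\int(\theta\cdot\nabla U_i-U_i)\,dF_i+O(\rho). \tag{8}$$

Summing over players and subtracting the entry payments $2n\epsilon$ proves the revenue claim.

Player $i$'s expected value is $\mathbb E[u_{\hat k}(\hat\theta)+p_{\hat k};\text{buy}]+O(\epsilon)$. When $\mathcal A$ holds and she buys,

$$u_{k^*}(\hat\theta)-\epsilon'+\delta_{\hat k}-\delta_{k^*}\le u_{\hat k}(\hat\theta)\le W(\hat\theta),$$

and both $u_{k^*}(\hat\theta)$ and $W(\hat\theta)$ equal $U_i(\theta)+O(\rho)$. This event has probability $1-O(\rho)$. The difference $\delta_{\hat k}-\delta_{k^*}$ is bounded and has mean $O(\epsilon)$. Hence

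$$\mathbb E[u_{\hat k}(\hat\theta);\text{buy}]=\int U_i\,dF_i+O(\rho).$$

Adding (8) and summing over players proves the welfare claim. ∎

**Proof of Theorem 2.** In this proof constants may depend on the instance, but not on the game.

Write $\theta_i=s_i\omega_i$ with $s_i=\|\theta_i\|_\infty$. The form of the density makes $s_i$ and $\omega_i$ independent. Running Myerson's [1981] auction on the $s_i$ and giving the winner her favorite version shows that

$$\mathrm{OPT}(F)\ge R^*:=\mathbb E\max\{0,\varphi(s_1),\dots,\varphi(s_n)\}.$$

*Step 1: a pessimistic equilibrium.* Given the players' action distributions, let $x_i(a)$ and $p_i(a)$ be the interim allocation and payment of action $a$. For a type $s\omega$, let $z(a)=\omega\cdot x_i(a)\in[0,1]$, and let $\mathrm{Reg}(a)$ be her regret from $a$. Let each type maximize the score

$$-z(a)-\tfrac2\epsilon\big(\mathrm{Reg}(a)-\tfrac\epsilon2\big)_+ .$$

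By the existence result of Section 2, there is a consistent pure profile. A best response scores at least $-1$, so each chosen action has regret at most $\epsilon$. The profile is therefore an $\epsilon$-BNE. Moreover, the value $\hat z$ of $z$ at the chosen action satisfies

$$\hat z\le z(a)\quad\text{for every }a\text{ with }\mathrm{Reg}(a)\le\epsilon/2. \tag{9}$$

*Step 2: two sources of loss.* Fix $i$ and $\omega$. Let $U(s)=\max_a(sz(a)-p_i(a))$, with right derivative $U'$. The exit action gives $U(0)\ge0$, and (9) gives $\hat z\le U'$.

Type $s\omega$ pays at most $s\hat z(s)-U(s)+\epsilon$. Integrating by parts, the expected payment given $\omega$ is at most

$$\int\varphi\hat z\,d\Phi-b_i(\omega)+\epsilon,\qquad b_i(\omega):=\int_0^1(1-\Phi)(U'-\hat z)\,ds\ge0 .$$

At a realized type profile, put $z_i=\omega_i\cdot x_i$ and $z_0=1-\sum_{i\ge1} z_i\ge0$. Put $\varphi_0=0$ and $\varphi_i=\varphi(s_i)$, and let $j^*$ maximize $\varphi_j$. Then

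$$R^*-\mathrm{Rev}\ge\Lambda+\mathbb E\,b_1(\omega_1)-n\epsilon,\qquad\Lambda:=\mathbb E\sum_{j=0}^nz_j(\varphi_{j^*}-\varphi_j). \tag{10}$$

Let $\mu=\mathbb E(1-z_{j^*})$. The probability that two of the numbers $\varphi_j$ are within $t$ of each other is at most $Ct$. So $\Lambda\ge t(\mu-Ct)$ for every $t>0$, and hence $\Lambda\ge c\mu^2$.

Let $r\in(0,1)$ be the zero of $\varphi$, and let $I=[r,(1+r)/2]$. For $s\in I$, the probability that $j^*=1$ given $\theta_1=s\omega$ is $z^*(s)=\Phi(s)^{n-1}$, apart from the endpoint $r$. On $I$, the functions $1-\Phi$, $\Phi'$ and $(z^*)'$ are all bounded below by a positive constant. For player 1 put

$$\mu(\omega)=\int_I|\hat z-z^*|\,ds.$$

Since $|z_1-\mathbf 1[j^*=1]|\le1-z_{j^*}$, we have $\mathbb E\,\mu(\omega_1)\le C\mu$. Therefore

$$\Lambda\ge c\,\big(\mathbb E\,\mu(\omega_1)\big)^2. \tag{11}$$

*Step 3: one of the losses is large.* Fix $\omega$ for player 1. Divide $I$ into equal windows of length $h\in[\epsilon^{1/3}/2,\epsilon^{1/3}]$. Call the window $[v,v+h]$ *steep* if

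$$\int_v^{v+h}\big(U'(s)-U'(v)\big)\,ds\ge\epsilon/2 .$$

In a steep window, consider the action that is optimal at $v$ and has $z(a)=U'(v)$. Its regret at $s\ge v$ is $\int_v^s(U'-U'(v))$. Until this regret reaches $\epsilon/2$, (9) gives $\hat z\le U'(v)$. So the window contributes at least $\epsilon/2$ to $\int_I(U'-\hat z)$. If at least half the windows are steep, then

$$b_1(\omega)\ge c\epsilon/h\ge c\epsilon^{2/3}.$$

In a window that is not steep, $U'$ is within $\epsilon/2$ of a constant in $L^1$, while $z^*$ is at $L^1$ distance at least $ch^2$ from every constant. If at least half the windows are not steep, then for small $\epsilon$,

$$ch\le\int_I|U'-z^*|\le Cb_1(\omega)+\mu(\omega).$$

So for every $\omega$, either $b_1(\omega)\ge c\epsilon^{2/3}$ or $\mu(\omega)\ge c\epsilon^{1/3}$. One of these alternatives has probability at least $1/2$. In either case, (10) and (11) give $R^*-\mathrm{Rev}\ge c\epsilon^{2/3}-n\epsilon$. This proves the theorem for small $\epsilon$. ∎

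**Proof of Theorem 3.** Divide $\Theta$ into cubes of side $h=1/\lceil\epsilon^{-1/3}\rceil$, and put $a=r_0/\sqrt d$. In $\mathcal G$, each player exits or names the center $z$ of a cube. In the latter case she receives $x_i^\circ+az$ and pays $a(|z|^2/2-d)$. This is feasible by Assumption 1.

Entering gives utility at least $ad/2>\epsilon$, so nobody exits. Up to a term independent of $z$, utility is $-a|\theta-z|^2/2$. If a coordinate of $\theta$ lies at distance $e>0$ outside the named cube, correcting that coordinate gains at least $ahe/2$. So every type lies within sup-distance $2\epsilon/(ah)\le Ch^2$ of the cube she names.

*Part 1.* Fix a player, a distribution $F\in\mathcal F$ with density $f$, and an $\epsilon$-optimal strategy with action distribution $q$. For a Lipschitz function $\chi$, let $\chi_J$ be its average over the cube $J$. We claim that

$$\Big|\int\chi\,dF-\sum_Jq_J\chi_J\Big|\le Ch^2\int_\Theta|\nabla\chi|. \tag{12}$$

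First, $\chi-\chi_J$ has integral zero on $J$, and $f$ varies by at most $Ch$ on $J$. The Poincaré inequality therefore gives

$$\Big|\int_J(\chi-\chi_J)f\Big|\le Ch^2\int_J|\nabla\chi|.$$

Second, types in $J$ can name $J'\ne J$ only if the cubes touch, and such types have mass at most $Ch^{d+1}$. The Poincaré inequality on the smallest box $R$ containing both cubes gives

$$|\chi_J-\chi_{J'}|\le Ch^{1-d}\int_R|\nabla\chi|.$$

These boxes have bounded overlap. Summing both estimates proves (12).

Now let $F$ and $F'$ be this player's distributions under two members of $\mathcal I(\mathcal D)$. Their action distributions differ by at most $2\epsilon$ in $\ell_1$. For a closed set $A$, take $\chi=(1-\operatorname{dist}(\cdot,A)/\kappa)_+$, and let $\Sigma=\{\theta\in\Theta:0<\chi<1\}$. Then $\int|\nabla\chi|\le|\Sigma|/\kappa$, and (12) gives

$$\begin{aligned}F(A)-F'(A^\kappa)&\le\int\chi\,d(F-F')-\int_\Sigma\big(\chi f+(1-\chi)f'\big)\\&\le2\epsilon+\Big(\frac{Ch^2}\kappa-\frac1L\Big)|\Sigma| .\end{aligned}$$

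Take $\kappa$ to be a sufficiently large constant multiple of $\epsilon^{2/3}$. The right side is then at most $2\epsilon\le\kappa$, and (S2) proves part 1.

*Part 2.* Each player uses at most $h^{-d}$ actions. So the expected $\ell_1$ error of her empirical action distribution is at most $\sqrt{h^{-d}/m}$. Changing one observation changes that error by at most $2/m$. The bounded differences inequality and a union bound over players prove the claim.

*Part 3.* Choose any $F^\circ\in\mathcal I(\mathcal D)$ and a target mechanism for it with revenue at least $\mathrm{OPT}(F^\circ)-\tau$. Let $\mathcal G'$ be the game of Theorem 1, with $\kappa$ as in part 1.

Every prior in $\mathcal I(\mathcal D)$ is $\kappa$-close to $F^\circ$, so both RMAC bounds are within $C\tau$ of $\mathrm{OPT}(F^\circ)$. If the true prior $F$ lies in $\mathcal I(\mathcal D)$, then Corollary 1, applied in both directions, gives $|\mathrm{OPT}(F)-\mathrm{OPT}(F^\circ)|\le C\kappa\le C\tau$. ∎
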